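# WHEN EXPERTS ONLY PREVENT FAILURE: THE MINIMAX COST OF CHOOSING WHAT TO LEARN AND WHO TO ASK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Training one policy on $N$ scenarios with $M$ intervening experts requires choosing a scenario and an expert for every episode. We determine how many supervised episodes are needed to reach failure probability $\varepsilon$ on every scenario. In our model, a deterministic target policy belongs to a class with mistake bound $d$. Each scenario has an unknown competent expert, the other experts are arbitrary, and the final policy is not told the scenario. Suppose that every episode is supervised, $d\gtrsim N\log(NM)$, and $\varepsilon\le\min\{1/50,1/N\}$. If competent experts correct every deviation from the target, the minimax cost is $\Theta(Md/\varepsilon)$ for $M\ge2$. If they need only prevent failure, it is $\Theta(NM^2d/\varepsilon)$ for $M\ge3$. The ratio is the size of the whole scenario–expert space. With two experts, the ratio is only $O(\log^2(2N))$. All upper bounds are attained by a factorized trainer whose curriculum is Exp3 on learning progress, so factorization costs only a constant factor in the minimax rates above. The trainer's computation is exponential in $N$.

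## 1 INTRODUCTION

In interactive imitation learning (IIL), an expert watches the learner and overrides some of its actions. COACH (Anonymous, 2027) considers one policy, many scenarios, and a pool of experts whose suitability must be discovered. It selects scenarios with one bandit and experts with another. Its analysis bounds a surrogate regret, and its authors note that this gives no guarantee on the final policy. Two questions remain. *How much supervision does this problem require? Does separating the two decisions waste any of it?*

The answers depend on a detail of COACH's experiments. Its driving experts step in when a collision threatens, whereas its manipulation experts step in when the learner departs from their intent. We call these conventions *risk gating* and *intent gating*. If the right expert for each scenario is known, order $d/\varepsilon$ episodes suffice under either convention, for large $d$. If the right experts are unknown, the conventions separate.

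The reason is that two experts can rescue two scenarios by pushing the same policy in opposite directions. Each expert can always succeed and be easy to satisfy alone. Finding out whether *both* can be satisfied may require a full learning run. We show that three experts per scenario suffice to create quadratically many such questions, which must be answered separately.

**Table 1:** Supervised episodes needed when $N\ge4$, $M\ge2$, $d\ge CN\ln(NM)$, $\varepsilon\le\min\{1/50,1/N\}$, and all episodes are supervised. Scenarios may share states unless noted.

| Setting | Episodes |
|---|---|
| Competent experts known, either gating | $O(d/\varepsilon)$ |
| Unknown, intent gating | $\Theta(Md/\varepsilon)$ |
| Unknown, risk gating, scenarios share no states | $\Theta(Md/\varepsilon)$ |
| Unknown, risk gating, $M=2$ | $O(d\log^2N/\varepsilon)$ |
| **Unknown, risk gating, $M\ge3$** | $\Theta(NM^2d/\varepsilon)$ |
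| The same, with a deterministic final policy | $\Theta(N^2M^2d/\varepsilon)$ |

In the regime of Table 1, our contributions are:

- We give matching upper and lower bounds for joint scenario and expert selection, measured by the final policy. Under risk gating with $M\ge3$, even a budget of $d/\varepsilon$ episodes per scenario–expert pair falls short by a factor of order $M$.
- We identify the cause of this blow-up. It needs unknown competence, risk gating, shared states, and a third expert. Removing any one of them leaves at most a polylogarithmic factor in $N$.
- We prove that a factorized trainer attains the optimal rates. The lower bounds cover every joint strategy. Allowing $B$ free unsupervised rollouts weakens them by only $O(\log(B+2))$, provided $d\gtrsim\log(B+2)$.

## 2 Related Work

**Interactive Imitation Learning.** DAgger (Ross et al., 2011) and HG-DAgger (Kelly et al., 2019) learn from a trusted expert. Foster et al. (2024) give horizon-free rates of order $\log|\Pi|/\varepsilon$ for a deterministic expert. Recent theory treats noisy experts (Sriraman et al., 2026; Lee et al., 2026) and emergency stops (Pronovost et al., 2026). These results do not address finding a different competent expert in each scenario.

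**Curricula and Multi-Distribution Learning.** Graves et al. (2017) reward a bandit with learning progress, an idea that COACH and our trainer both use. Rajaraman et al. (2026) prove benefits of verifier-guided curricula with one teacher. In realizable collaborative PAC learning, one shared classifier costs the same as personalized classifiers up to logarithms (Blum et al., 2017; Chen et al., 2018). Our curriculum analysis follows the no-regret approach of Haghtalab et al. (2022). Hanashiro et al. (2026) show that label noise can introduce a multiplicative dependence on the number of distributions. In our model the competent labels are noiseless, and the polynomial penalty comes from sharing the policy.

**Multi-Expert Learning.** The closest result is due to Qiao (2018), who shows that $k$ adversarial sources impose overhead $\Omega(k)$ on personalized learning. Our intent-gating lower bound adapts his use of indistinguishable impostors. A shared classifier is impossible in his model, whereas episode outcomes make a shared policy possible in ours. Joshi et al. (2026) prove cryptographic hardness for passive learning from several correct but different teachers. Our lower bounds are information-theoretic and allow full interaction. We know of no earlier separation of the two gating conventions or threshold at three experts.

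## 3 Problem Formulation

**Scenarios.** There is a finite state set, and each state has finitely many actions. Scenario $z\in[N]$ is a finite-horizon Markov decision process on a known subset $\mathcal S_z$ of the states. Its initial distribution, transitions, and set of successful trajectories are unknown. Write $z\sim z'$ if $\mathcal S_z\cap\mathcal S_{z'}\neq\emptyset$. Each scenario overlaps at most $\Delta\le N-1$ others. A policy sees states but is not told $z$. Its unassisted failure probability is $f_z(\pi)$.

**Base Learner.** The deterministic target $\pi^\star$ lies in a known class $\Pi$. A base learner holds a deterministic policy $\pi$ and updates it on receiving a counterexample $(s,a)$ with $a\ne\pi(s)$. It has *mistake bound* $d$: it receives at most $d$ counterexamples if they all agree with one member of $\Pi$. On other inputs it may hold any policy. For finite classes, halving gives $d\le\log_2|\Pi|$ (Littlestone, 1988).

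**Expert Pool.** In a *supervised episode*, the trainer chooses a scenario, an expert $m\in[M]$, and a rule for proposing actions. The expert accepts each proposal or overrides it with a different action. The trainer observes the trajectory, the overrides, and the outcome. Experts may randomize and use the whole past, but cannot foresee random transitions. An expert is *competent* on $z$ if the following holds almost surely for every proposal rule:

- **Risk gating:** the episode succeeds, and every override is the action of $\pi^\star$.
- **Intent gating:** the episode succeeds, and every executed action is the action of $\pi^\star$.

A *routing* is a map $g:[N]\to[M]$. We assume there is an unknown routing $g^\star$ such that $g^\star(z)$ is competent on $z$ for all $z$. The other experts are unrestricted. The trainer knows which convention applies. Every intent-gated instance is also risk-gated.

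**Objective.** The trainer adaptively runs at most $T$ supervised episodes and at most $B$ *solo episodes*, which have no expert but reveal the outcome. It outputs a possibly randomized, history-dependent policy $\hat\pi$. We require
$$\Pr\big[\max_z f_z(\hat\pi)\le\varepsilon\big]\ge 2/3. \tag{1}$$
Let $T_{\rm risk}$ and $T_{\rm intent}$ be the smallest budgets that suffice for all instances with the given parameters. Some limit on $B$ is needed, since otherwise the trainer could test all of $\Pi$ without experts.

## 4 Methodology

For each routing $g$, we keep a copy of the base learner with policy $\pi_g$ and a weight $w(g)$, initially 1. Weighting copies of a learner is a classical device (Littlestone & Warmuth, 1994; Auer & Long, 1999). Let $\mu\propto w$ be the resulting distribution on routings, and let $A_{z,m}=\{g:g(z)=m\}$.

The *labels* of an episode are its overrides under risk gating, and all executed state–action pairs under intent gating. After an episode with $(z,m)$, we *penalize* routings by halving their weights:

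- If the episode failed, we penalize all of $A_{z,m}$.
- Otherwise, we penalize each $g\in A_{z,m}$ whose policy contradicts a label, and give its copy one such label.

The *learning progress* $X_k\in[0,1]$ is the mass, before the update, of the routings penalized in episode $k$.

### 4.1 Curriculum Bandit

We use Exp3 (Auer et al., 2002) with initial weights $u_z=1$. Episode $k$ draws $z_k\sim p_k$ and then updates the weights:
$$p_{k,z}=\frac{u_z}{2\sum_{z'}u_{z'}}+\frac1{2N},\qquad Y_{k,z}=\frac{X_k\mathbf 1\{z_k=z\}}{2Np_{k,z}},\qquad u_z\leftarrow u_ze^{Y_{k,z}}. \tag{2}$$

### 4.2 Supervision Rule

**Intent gating.** Ask a uniformly random expert and propose any actions. The *candidate policy* $\nu$ draws $g\sim\mu$ at the start of an episode and follows $\pi_g$.

**Risk gating.** Silence no longer signals agreement, so we must choose proposals that make every override informative. For a routing $g$, define
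$$r_z^g(s,a)=\mu\{g'\in A_{z,g(z)}:\pi_{g'}(s)\ne a\},\qquad \theta_z(g)=\min_{z'\sim z}\mu\big(A_{z,g(z)}\cap A_{z',g(z')}\big). \tag{3}$$
The minimum includes $z'=z$. It is positive because all weights are positive.

The quantity $r_z^g(s,a)$ is the mass contradicted if expert $g(z)$ overrides to $a$ at $s$ in scenario $z$. The *consensus policy* $y_g$ plays the action whose override would teach the least. At state $s$, it minimizes $r_z^g(s,a)$ over all pairs $(z,a)$ with $s\in\mathcal S_z$, and plays the minimizing $a$.

Let $\lambda=\mu$ by default. For $M=2$, we may instead use the distribution from Lemma A.5. The candidate $\nu$ draws $g\sim\lambda$ and follows $y_g$. Given the selected scenario $z$, we draw $g$ with probability
$$\frac{\lambda(g)}{Z_z\,\theta_z(g)},\qquad Z_z=\mathbb E_{g\sim\lambda}\frac1{\theta_z(g)}, \tag{4}$$
and run $y_g$ under expert $g(z)$.

### 4.3 The Algorithm

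**Algorithm 1.** For $k=1,\dots,T$:

1. Record the current candidate $\nu_k$.
2. Draw the scenario by Eq. (2).
3. Choose the expert and proposals as in Section 4.2, and run the episode.
4. Penalize routings and update the curriculum weights.

Output the uniform mixture $\hat\pi$ of $\nu_1,\dots,\nu_T$.

**Theorem 4.1 (Final-policy guarantee).** *Let $L$ be the smallest number of penalties received by any routing. For arbitrary experts and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\max_z f_z(\hat\pi)\le\frac{11\,\Gamma\,\big(L+N\ln(NM/\delta)\big)}{T}.$$
*Here $\Gamma=M$ for the intent rule, $\Gamma=2(M+\Delta M^2)$ for the default risk rule, and $\Gamma=170\ln^2(2N)$ for the two-expert risk rule. Under the corresponding competence assumption, $L\le d$.*

The algorithm uses no solo episodes. The bound does not depend on the horizon or on the numbers of states and actions. If $g^\star$ is known, we may take $M=1$. Then $\theta_z\equiv1$, and the proof gives $\Gamma\le2$.

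## 5 Minimax Results

**Theorem 5.1 (Supervision cost).** *There are universal constants $c,C>0$ with the following property. Let $M\ge2$, $0<\varepsilon\le1/50$, and $d\ge C\ln(NM(B+2))$. Put $D=d+N\ln(NM)$ and $\ell_B=\ln(B+2)$.*

*(i) Under intent gating,*
$$c\,\frac{Md}{\varepsilon\ell_B}\le T_{\rm intent}\le C\,\frac{MD}{\varepsilon}.$$

*(ii) Under risk gating, $T_{\rm intent}\le T_{\rm risk}\le C(M+\Delta M^2)D/\varepsilon$. If $M\ge3$, then*
$$T_{\rm risk}\ge c\,\big(M+\min\{\Delta,1/\varepsilon\}\,M^2\big)\frac{d}{\varepsilon\ell_B}.$$

*(iii) If $M=2$, then $T_{\rm risk}\le C\ln^2(2N)\,D/\varepsilon$.*

*(iv) Suppose $M\ge3$, $N\ge4$, $\Delta=N-1$, and the output must be deterministic. Then the minimax budget under risk gating lies between $cN^2M^2d/(\varepsilon\ell_B)$ and $CN^2M^2D/\varepsilon$.*

*The lower bounds hold even if the dynamics are known, $|\Pi|\le2^d$, and every expert makes every episode succeed.*

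In particular, suppose $B=0$, $M\ge3$, $d\gtrsim N\ln(NM)$, $\varepsilon\le1/50$, and $\varepsilon\Delta\le1$. Then
$$\boxed{T_{\rm intent}=\Theta\Big(\frac{Md}{\varepsilon}\Big),\qquad T_{\rm risk}=\Theta\Big(\frac{(M+\Delta M^2)\,d}{\varepsilon}\Big).} \tag{5}$$

COACH's main experiments use three price tiers. For three experts we also obtain the optimal expenditure.

**Corollary 5.2 (Three prices).** *In the regime of Eq. (5), let $M=3$ and $\Delta\ge3$. Give the experts nonnegative per-episode prices with maximum $c_{\max}$. The minimax expenditure under risk gating is $\Theta(c_{\max}\Delta d/\varepsilon)$, even if the other two experts are free.*

Appendix A contains all proofs.

## 6 Discussion

**Joint versus Factorized Selection.** Algorithm 1 has COACH's architecture: a progress-driven curriculum, followed by expert selection conditioned on the scenario. In the regime of Eq. (5), no joint strategy improves its worst-case cost by more than a constant factor. This is not a guarantee for COACH's particular rewards. In our hard instances every supervised episode succeeds, so a utility based on success and cost reflects only cost.

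**Eliciting Corrections.** Our cost counts episodes watched. By this measure, asking experts to correct harmless deviations can save a factor of order $NM$. If every state has a known action that guarantees failure, the trainer can obtain the same saving by proposing that action and forcing a takeover.

**Limitations.** The results are worst-case and assume a deterministic target. The competent expert for each scenario is fixed, although the others may change arbitrarily. Algorithm 1 stores $M^N$ learners. For randomized outputs, the risk-gating bounds do not match when $\Delta\gg1/\varepsilon$. We have not determined the optimal dependence on $N$ when $d\ll N\ln(NM)$.

## 7 Conclusion

When competence is unknown, the cost of training a shared policy depends on when experts intervene. For large $d$, small $\varepsilon$, and at least three experts, the worst-case price of risk gating is a factor of order $NM$. A factorized trainer attains the optimal rate under both conventions.

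## A Theoretical Derivations

### A.1 Curriculum Progress

Let $x_{k,z}=\mathbb E[X_k\mid\text{past},\,z_k=z]$ be the progress available in scenario $z$ at episode $k$.

**Lemma A.1.** *With probability at least $1-\delta$, every $z$ satisfies $\sum_kx_{k,z}\le11(L+N\ln(NM/\delta))$.*

*Proof.* The final total routing weight is $M^N\prod_k(1-X_k/2)$, and it is at least $2^{-L}$. Hence, on every sample path,
$$\sum_kX_k\le2L\ln2+2N\ln M. \tag{6}$$

We have $Y_{k,z}\in[0,1]$ and $u_z/\sum_{z'}u_{z'}\le2p_{k,z}$. Since $e^y\le1+(e-1)y$ on $[0,1]$, episode $k$ increases $\ln\sum_zu_z$ by at most $(e-1)X_k/N$. Therefore
$$\sum_kY_{k,z}\le\ln N+\frac{e-1}N\sum_kX_k.$$

Put $\kappa=1-1/e$. We have $\mathbb E[Y_{k,z}\mid\text{past}]=x_{k,z}/(2N)$, and $e^{-y}\le1-\kappa y$ on $[0,1]$. Thus $\exp\sum_{j\le k}\big(\kappa x_{j,z}/(2N)-Y_{j,z}\big)$ is a supermartingale. By Markov's inequality and a union bound, with probability at least $1-\delta$, every $z$ satisfies
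$$\sum_kx_{k,z}\le\frac{2N}\kappa\Big(\sum_kY_{k,z}+\ln\frac N\delta\Big)\le2e\sum_kX_k+\frac{4N}\kappa\ln\frac N\delta.$$
Substitute Eq. (6), and use $4e<11$ and $4/\kappa<11$. □

### A.2 From Failure to Progress

Fix the history before an episode and omit $k$.

**Lemma A.2.** *Fix a deterministic policy $\pi$. Under any expert and any proposals in scenario $z$, the probability that the episode succeeds with every executed action agreeing with $\pi$ is at most $1-f_z(\pi)$.*

*Proof.* Take a trajectory that agrees with $\pi$. Its probability under supervision is its probability under $\pi$, multiplied by the conditional probabilities of its executed actions. These factors are at most one. Sum over the successful trajectories of this kind. □

**Lemma A.3.** *The intent rule satisfies $f_z(\nu)\le Mx_z$.*

*Proof.* For each $g$, expert $g(z)$ is asked with probability $1/M$. Given this, Lemma A.2 shows that $g$ is penalized with probability at least $f_z(\pi_g)$. Average over $g\sim\mu$. □

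**Lemma A.4.** *The risk rule satisfies $f_z(\nu)\le2Z_zx_z$. If $\lambda=\mu$, then $Z_z\le M+\Delta M^2$.*

*Proof.* Fix $g$, a state $s\in\mathcal S_z$, and an action $a\neq y_g(s)$. Let $(z',a')$ be the minimizer defining $y_g(s)=a'$. Then $z'\sim z$. Every policy disagrees at $s$ with at least one of $a$ and $a'$, so
$$2r_z^g(s,a)\ge r_z^g(s,a)+r_{z'}^g(s,a')\ge\mu\big(A_{z,g(z)}\cap A_{z',g(z')}\big)\ge\theta_z(g).$$
Any override of $y_g$ by expert $g(z)$ therefore gives progress at least $\theta_z(g)/2$. A failure gives progress $\mu(A_{z,g(z)})\ge\theta_z(g)$. By Lemma A.2, an override or a failure occurs with probability at least $f_z(y_g)$. Using Eq. (4),
$$x_z\ge\sum_g\frac{\lambda(g)}{Z_z\theta_z(g)}\cdot\frac{f_z(y_g)\,\theta_z(g)}2=\frac{f_z(\nu)}{2Z_z}.$$

For the second claim, use
$$\frac1{\theta_z(g)}\le\sum_{z'\sim z}\frac1{\mu(A_{z,g(z)}\cap A_{z',g(z')})}.$$
For any partition, the expected reciprocal mass of the cell containing $g\sim\mu$ is the number of cells of positive mass. That number is $M$ for $z'=z$ and $M^2$ otherwise. □

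### A.3 Two Experts

When $M=2$, the sets $A_{z,1}$ and $A_{z,2}$ are complements. We use this to choose routings whose sets have large pairwise intersections. The proof adapts the random shifts of Miller et al. (2013).

**Lemma A.5.** *For $M=2$ and any $\mu$ with full support, there is a distribution $\lambda$ with $Z_z\le85\ln^2(2N)$ for all $z$.*

*Proof.* Let $\alpha,\beta$ range over the $2N$ sets $A_{z,m}$, and write $\bar\alpha$ for the complement. Put $\operatorname{dist}(\alpha,\beta)=\mu(\alpha\triangle\beta)$, $\Lambda=6\ln(2N)$, and $t_0=(2N)^{-2}$. Draw independent standard Gumbel variables $G_\beta$, and define
$$h(\alpha)=\max_\beta\{G_\beta/\Lambda-\operatorname{dist}(\alpha,\beta)\},\qquad \phi(\alpha)=\mu(\alpha)-\tfrac12+\tfrac12\big(h(\alpha)-h(\bar\alpha)\big).$$

*Intersections.* The function $h$ is 1-Lipschitz, and $\operatorname{dist}(\alpha,\bar\beta)=\operatorname{dist}(\beta,\bar\alpha)$. Hence
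$$\phi(\alpha)+\phi(\beta)\le\mu(\alpha)+\mu(\beta)-1+\operatorname{dist}(\alpha,\bar\beta)=2\mu(\alpha\cap\beta).$$
Since $\phi(\bar\alpha)=-\phi(\alpha)$, we can choose $g$ with $\phi(A_{z,g(z)})\ge0$ for every $z$. It follows that
$$\theta_z(g)\ge|\phi(A_{z,1})|/2. \tag{7}$$

*Anti-concentration.* Fix $\alpha=A_{z,1}$. From each pair $\{\beta,\bar\beta\}$, place one member within distance $1/2$ of $\alpha$ in a first group, and the other member in a second group. The first group contains $\alpha$ and is at distance at least $1/2$ from $\bar\alpha$. The symmetric statement holds for the second group.

Let $h_1$ be the maximum defining $h(\alpha)$ restricted to the first group. Let $h_2$ be the maximum defining $h(\bar\alpha)$ restricted to the second. These variables are independent. A maximum of independent shifted Gumbels is a shifted Gumbel, so $h_1$ has density at most $\Lambda/e$.

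If $h(\alpha)\ne h_1$, some $\beta$ in the second group has $G_\beta-G_\alpha>\Lambda/2$. This difference is logistic, so each such event has probability at most $e^{-\Lambda/2}$. The same argument applies to $h_2$. Thus $(h(\alpha),h(\bar\alpha))=(h_1,h_2)$ except with probability at most $2Ne^{-\Lambda/2}=t_0$.

Outside this exception, Eq. (7) shows that $\theta_z(g)\le t$ confines $h_1$ to an interval of length $8t$ determined by $h_2$. Therefore
$$\Pr[\theta_z(g)\le t]\le8\Lambda t/e+t_0\le4\Lambda t\qquad(t\ge t_0). \tag{8}$$

*Truncation.* Keep $g$ if $\min_z\theta_z(g)\ge t_0$, and otherwise replace it by an independent draw from $\mu$. Let $\lambda$ be the resulting distribution. By Eq. (8), replacement has probability at most $4N\Lambda t_0=\Lambda/N$. Lemma A.4 gives $\mathbb E_\mu[1/\theta_z]\le4N$. Integrating Eq. (8),
$$Z_z\le1+\int_1^{1/t_0}\frac{4\Lambda}s\,ds+4\Lambda=1+48\ln^2(2N)+24\ln(2N)\le85\ln^2(2N).\qquad\square$$

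*Proof of Theorem 4.1.* Lemmas A.3–A.5 give $f_z(\nu_k)\le\Gamma x_{k,z}$. Average over $k$ and apply Lemma A.1. Under competence, $g^\star$ is never penalized for a failure. Each of its penalties supplies a counterexample that agrees with $\pi^\star$, so it receives at most $d$ penalties. □

### A.4 A Search Problem

Both lower bounds reduce to the following problem. Fix a subspace $U\subseteq\mathbb F_q^R$ of dimension $r$. There are $K\ge2$ boxes with independent secrets $v_j$. A uniformly random *true box* has its secret uniform on $U$. All other secrets are uniform on $\mathbb F_q^R$.

At each visit, the searcher chooses a box $j$, a visit type, and a distribution from which a vector $\xi$ is then drawn. The functional $\langle\cdot,\xi\rangle$ restricted to $U$ must be uniform on the dual of $U$. There are two visit types:

- A *reveal* shows $\xi$ and $\langle v_j,\xi\rangle$.
- A *guess* shows $\xi$, lets the searcher name a value, and reports whether that value equals $\langle v_j,\xi\rangle$.

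**Lemma A.6.** *Let $r\ge16$ and $q\ge\max\{2,100B\}$. Suppose that, whatever the secrets, a searcher makes at most $B$ guesses and an expected number of at most $t$ reveals. If it identifies the true box with probability at least $0.63$, then $t\ge Kr/25$.*

*Proof.* Let $P_j$ be the law of the interaction when box $j$ is true. Let $P_0$ be the law when all secrets are uniform on $\mathbb F_q^R$. Define $Q_j$ like $P_0$, except that box $j$ answers reveals with fresh uniform values and rejects every guess. Extend the searcher arbitrarily, within its guess budget, to transcripts that are otherwise impossible. Stop the interaction when an $(r-8)$th reveal of box $j$ is requested.

Call a stopped transcript *regular* if the reveal vectors at box $j$ are linearly independent on $U$, and remain so after adding any one guess vector at that box. This involves at most $B+1\le q$ lists, each with at most $r-8$ vectors. In chronological order, each vector is uniform on the dual of $U$ given the past. Hence
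$$Q_j(\text{not regular})\le q\sum_{i=0}^{r-9}q^{i-r}\le q^{-7}<0.01.$$

Take a regular transcript in the support of $Q_j$ with $s$ reveals at box $j$. A secret uniform on $U$, or on $\mathbb F_q^R$, matches these reveals with probability $q^{-s}$. Given that it does, each guess is correct with probability $1/q$. The transcript's probability under either $P_j$ or $P_0$ is therefore at least $1-B/q\ge0.99$ times its probability under $Q_j$. So both stopped laws are within total variation distance $0.02$ of $Q_j$.

Let $\hat\jmath$ be the output and $n_j$ the number of reveals of box $j$. The event that the interaction is stopped or outputs $j$ is determined by the stopped transcript. Thus
$$P_j(\hat\jmath=j)\le P_0(\hat\jmath=j)+\frac{\mathbb E_0n_j}{r-8}+0.04.$$
Averaging over $j$ gives $0.63\le\frac12+\frac t{K(r-8)}+0.04$. Hence $t\ge0.09K(r-8)\ge Kr/25$. □

Below we set
$$\ell=\lceil\log_2(100(B+1))\rceil,\qquad q=2^\ell,\qquad r=\lfloor d/(2\ell)\rfloor,$$
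and use $K\le(NM)^2$ boxes. For a large enough constant $C$ in Theorem 5.1,
$$r\ge\max\{16,\,d/(4\ell)\},\qquad Kq^r\le2^d,\qquad Kq^{-r}\le0.01. \tag{9}$$
Each scenario not used by a construction has one private state and one action, and always succeeds.

### A.5 Lower Bound for Intent Gating

**Lemma A.7.** *Under the hypotheses of Theorem 5.1, $T_{\rm intent}\ge Mr/(1250\varepsilon)$, even for $\Delta=0$.*

*Proof.* Suppose budget $T$ suffices. Take $K=M$, $R=r+T+B+1$, $U=\mathbb F_q^r\times\{0\}$, and $\rho=50\varepsilon$.

We use one scenario. With probability $1-\rho$, the episode succeeds immediately. Otherwise the agent chooses a box $j$, sees a uniform $\xi\in\mathbb F_q^R$, and succeeds exactly when it answers $\langle v_j,\xi\rangle$. Expert $j$ forces box $j$ and the correct answer.

The class has one policy for each $(j,v)\in[M]\times U$, which chooses box $j$ and answers $\langle v,\xi\rangle$. Thus $|\Pi|\le2^d$, and the expert of the true box is competent. A searcher can simulate supervised episodes by reveals and solo episodes by guesses. It makes at most $\rho T$ reveals in expectation.

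Run the output policy once more, conditioned on reaching the choice of box, and let $\hat\jmath$ be its choice. This run succeeds with probability at least $\frac23(1-\varepsilon/\rho)>0.65$.

Suppose $\hat\jmath$ is false. Condition on the history, the identity of the true box, and the correct answers to all earlier vectors at $\hat\jmath$. There are at most $T+B$ such vectors, so the new vector lies in their span with probability at most $1/q$. Outside their span, the correct answer is uniform. Success at a false box therefore has probability at most $2/q\le0.02$.

So $\hat\jmath$ is true with probability at least $0.63$, and Lemma A.6 gives $\rho T\ge Mr/25$. □

### A.6 Lower Bound for Risk Gating

Let $M\ge3$, $1\le n\le N/2$, and $\rho\in(0,1]$. We build $n$ left and $n$ right scenarios with identical dynamics and different success criteria. Two selectors are joined through all pairs of their outputs, a pattern suggested by the dense critical graphs of Toft (1970).

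**Selectors.** A selector has positions $1,\dots,2n-1$, and the agent starts at position 1. At each position it may *stop* or *go* to the next one. At the last position it must stop.

- Stopping at $2i$ is a dead end, blamed on scenario $i$ of that side.
- Stopping at $2i-1$ opens menu $i$, whose choices are $0,\dots,M-2$. Choice 0 is a dead end blamed on scenario $i$. Choice $m\ge1$ selects the *tag* $(i,m)$, which names scenario $i$.

A dead end terminates the episode and is a failure only for the blamed scenario.

**Dynamics and success.** With probability $1-\rho$, an episode succeeds immediately. Otherwise it is *active*: the agent traverses the left selector and then the right selector. If it selects tags $a$ and $b$, it enters box $(a,b)$. There are
$$K=n^2(M-2)^2$$
boxes. Inside a box, the agent sees a uniform $x\in\mathbb F_q^r$ and writes $y\in\{0,1\}^{2\ell}$ one bit at a time. The state records the box, $x$, and the bit position.

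Let $\operatorname{enc}$ map a field element to its $\ell$-bit representation followed by the complementary bits. Every encoding has Hamming weight $\ell$. Each box has a secret $(v^{\rm L},v^{\rm R})\in\mathbb F_q^{2r}$, which defines the keys
$$k^{\rm L}=\operatorname{enc}\langle v^{\rm L},x\rangle,\qquad k^{\rm R}=\operatorname{enc}\langle v^{\rm R},x\rangle.$$
Writing $|y|$ for Hamming weight, the outcomes are as follows:

- The left scenario named by $a$ succeeds if and only if $y=k^{\rm L}$ or $|y|>\ell$.
- The right scenario named by $b$ succeeds if and only if $y=k^{\rm R}$ or $|y|<\ell$.
- All other scenarios succeed.

Thus both named scenarios succeed only if $y=k^{\rm L}=k^{\rm R}$. Draw the secrets as in Section A.4, with $U=\{(v,v):v\in\mathbb F_q^r\}$.

**Experts.** Name the experts *earlier*, *later*, and $1,\dots,M-2$. In scenario $i$ of either side, they behave as follows. Positions and menus refer to that side's selector.

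- For $i>1$, *earlier* forces a stop at $2i-2$.
- For $i<n$, *later* forces go at $2i-1$ and $2i$.
- Expert $m$ forces a stop at $2i-1$ and choice $m$ at menu $i$. It also acts in boxes whose tag on its side is $(i,m)$. On the left, it changes 0 to 1 wherever $k^{\rm L}$ has a 1. On the right, it changes 1 to 0 wherever $k^{\rm R}$ has a 0.

They make no other overrides. If $n\ge2$, *earlier* copies *later* at $i=1$, and *later* copies *earlier* at $i=n$. If $n=1$, both copy expert 1.

**Policy class.** For tags $a^\star,b^\star$ and $v\in\mathbb F_q^r$, define a policy as follows. In the selector where its tag is $(i^\star,m^\star)$, it goes at positions below $2i^\star-1$ and stops at all others. It chooses $m^\star$ at menu $i^\star$ and 0 at every other menu. It writes $\operatorname{enc}\langle v,x\rangle$ in box $(a^\star,b^\star)$, all zeros in boxes $(a,b^\star)$ with $a\ne a^\star$, and all ones in the remaining boxes.

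There are $Kq^r\le2^d$ such policies. The target $\pi^\star$ is the one given by the true box and its secret $(v,v)$.

**Lemma A.8.** *Every supervised episode succeeds, and every scenario has a competent risk-gated expert.*

*Proof.* For $n\ge2$, the experts *earlier* and *later* prevent their scenario from being blamed or named. Expert $m$ prevents its scenario from being blamed, and allows it to be named only by the tag $(i,m)$. In that case, the executed string on the left is coordinatewise at least $k^{\rm L}$. It therefore equals $k^{\rm L}$ or has weight above $\ell$. The right side is symmetric. So all supervised episodes succeed.

On each side, route $i<i^\star$ to *later*, $i>i^\star$ to *earlier*, and $i^\star$ to $m^\star$. All their selector overrides agree with $\pi^\star$, by its definition.

The left expert $m^\star$ changes bits only in boxes $(a^\star,b)$, and only to 1 where $k^{\rm L}$ is 1. In these boxes $\pi^\star$ writes either $k^{\rm L}$ or all ones. The right expert $m^\star$ changes bits only in boxes $(a,b^\star)$, and only to 0 where $k^{\rm R}$ is 0. In these boxes $\pi^\star$ writes either $k^{\rm R}$ or all zeros. Every override by a routed expert thus agrees with $\pi^\star$. □

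**Lemma A.9.** *Let $K\ge2$. Suppose $\rho=12n\varepsilon$, or suppose $\rho=5\varepsilon$ and the output is deterministic. Any trainer satisfying Eq. (1) on these instances has $\rho T\ge Kr/25$.*

*Proof.* The experts and success criteria are defined from the secrets, without reference to which box is true. An episode visits at most one box. It depends on that box's secret only through $\langle v^{\rm L},x\rangle$ in a left scenario, and only through $\langle v^{\rm R},x\rangle$ in a right scenario.

A searcher can therefore simulate a supervised episode with at most one reveal, using $\xi=(x,0)$ or $\xi=(0,x)$. Both induce uniform functionals on $U$. It can simulate a solo episode with at most one guess, since the outcome depends on the secret only through whether $y$ equals the key. Each episode is active with probability $\rho$, independently of the past, so the expected number of reveals is at most $\rho T$.

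By Eqs. (1) and (9), with probability at least $2/3-0.01>0.63$, we have both $\max_zf_z(\hat\pi)\le\varepsilon$ and $v^{\rm L}\neq v^{\rm R}$ in every false box. Work on this event.

Let $\beta$ be the probability that $\hat\pi$ enters the true box in an active episode. The trajectory law of $\hat\pi$ is the same in all $2n$ scenarios. A dead end fails one of them. In a false box, the keys differ with probability $1-1/q\ge1/2$, and then at least one scenario fails. Hence
$$2n\varepsilon\ge\sum_zf_z(\hat\pi)\ge\rho(1-\beta)/2.$$
For $\rho=12n\varepsilon$, this gives $\beta\ge2/3$.

A deterministic policy reaches one fixed box or dead end in active episodes. Unless this is the true box, some scenario fails with probability at least $\rho/4$. For $\rho=5\varepsilon$, this forces $\beta=1$.

In both cases the searcher outputs the box that $\hat\pi$ is most likely to enter, which it can compute from the known dynamics. This is the true box, so Lemma A.6 applies. □

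**Remark.** For $B=0$, Lemmas A.8 and A.9 also hold with $\ell=1$. In that case, every override by a routed expert is necessary: accepting the proposal and following $\pi^\star$ afterward would fail. In a selector, doing so leads to a dead end blamed on the current scenario, or to a box where $\pi^\star$ writes the constant string that this scenario rejects. In a box, it leaves a wrong bit that the other bit cannot repair. The lower bound thus applies to competent experts who intervene only at the last moment.

### A.7 Combined Bounds

*Proof of Theorem 5.1.* The upper bounds in (i)–(iii) follow from Theorem 4.1 with $\delta=1/3$.

For the upper bound in (iv), run Algorithm 1 to accuracy $\varepsilon/(6N)$ with $\delta=1/6$. This takes $O(N^2M^2D/\varepsilon)$ episodes. Output one deterministic component $y$ drawn from the mixture. When the run is accurate, $\mathbb E\sum_zf_z(y)\le\varepsilon/6$. Markov's inequality bounds the additional failure probability by $1/6$.

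For the lower bounds, Eq. (9) gives $r=\Omega(d/\ell_B)$. Lemma A.7 proves (i). Since intent-gated instances are risk-gated, $T_{\rm risk}\ge T_{\rm intent}$. This also settles (ii) when $\Delta=0$.

For $\Delta\ge1$, take
$$n=\min\Big\{\Big\lfloor\frac{\Delta+1}2\Big\rfloor,\Big\lfloor\frac1{12\varepsilon}\Big\rfloor\Big\}\ge\frac{\min\{\Delta,1/\varepsilon\}}{24},\qquad\rho=12n\varepsilon\le1.$$
Each scenario overlaps at most $2n-1\le\Delta$ others. If $K\ge2$, Lemma A.9 gives
$$T\ge\frac{n(M-2)^2r}{300\,\varepsilon}.$$
Together with (i) and $M-2\ge M/3$, this proves (ii). If $K=1$, then $M=3$ and $\min\{\Delta,1/\varepsilon\}\le24$, so (i) already suffices.

For (iv), take $n=\lfloor N/2\rfloor\ge2$ and $\rho=5\varepsilon$. Lemma A.9 gives $T\ge n^2(M-2)^2r/(125\varepsilon)$. □

*Proof of Corollary 5.2.* The upper bound is $c_{\max}$ times the episode bound in Eq. (5).

For the lower bound, use the instance from (ii), which now has $n\ge2$. Let the most expensive expert be the single numbered expert. Under *earlier* or *later*, the current scenario is never named, so these episodes can be simulated without any reveal. Lemma A.9 therefore holds with $T$ counting only episodes of the most expensive expert. That count must be $\Omega(\Delta d/\varepsilon)$. □
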